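# Randomized Algorithms for Online $k$-way Matching with Delays under Tour and Diameter Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD), $m$ requests appear over time in a metric space and must be partitioned online into groups of size $k$. Each group pays a distance cost plus the waiting times of its members. The published competitive ratios for this problem grow at least linearly in $k$. We determine how the randomized ratio depends on $k$, up to factors polylogarithmic in $m$, for two standard distance costs. If a group pays the length of its shortest tour, we give an $O(\log^c m)$-competitive algorithm, where $c$ and the hidden constant are absolute. This covers the diameter on a line. If a group pays its diameter in a general metric, we give an $O(\sqrt{k}\log^c m)$-competitive algorithm and a lower bound of $\Omega(\sqrt{k})$. Both algorithms work against an oblivious adversary and know neither the metric nor $m$ in advance. They are not claimed to run in polynomial time. Randomization is essential: every deterministic algorithm has ratio $\Omega(k/\log k)$ for the diameter on a line, already on instances with $\log m=O(\log^2 k)$.

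## 1 Introduction

A server for a battle-royale game has to fill lobbies of about a hundred players. The players log in at unpredictable times, want opponents of similar strength, and dislike waiting. One would like to know whether balancing these goals becomes harder as the lobbies become larger.

Emek et al. [9] modeled the two-player case as Online Matching with Delays. For a known metric on $n$ points, Azar et al. [3] gave a randomized $O(\log n)$-competitive algorithm. For $m$ requests in an unknown metric, a sequence of works [6, 4, 8] led to deterministic $O(\log m)$-competitive algorithms [1, 17]. No algorithm can beat $\Omega(\log m/\log\log m)$ [2].

The version with groups of size $k$, called $k$-MPMD, was suggested in [3] and formalized by Melnyk et al. [18]. They introduced a class of distance costs called $H$-metrics and obtained the randomized ratio $O(k^5\log n)$. Kakimura and Nakayoshi [14] obtained the deterministic ratio $O(mk^2)$. They also singled out two concrete $H$-metrics: the tour cost $d_{\mathrm{HC}}$, with ratio $O(mk)$, and the diameter $d_{\max}$, with ratio $O(m+k^2)$. Their main example is the diameter on a line, which measures the spread of the ratings in a lobby. Recently, Ahmadian et al. [1] achieved $O(k^3\log m)$ for $H$-metrics, $O(k^2\log m)$ for the diameter, and $O(k\log m)$ for the sum of pairwise distances.

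The main contribution of this paper is to settle the role of $k$ for randomized algorithms under both costs of [14], up to factors polylogarithmic in $m$. Below, $c$ is an absolute constant and the adversary is oblivious.

- For the tour cost in any metric, there is a randomized $O(\log^c m)$-competitive algorithm, uniformly in $k$ (Theorem 2). The same bound follows for the diameter on a line and for the minimum spanning tree cost.
- For the diameter in any metric, there is a randomized $O(\sqrt k\log^c m)$-competitive algorithm (Theorem 2). Every randomized algorithm has ratio $\Omega(\sqrt k)$ on a uniform metric, with $m=O(k^{3/2})$ (Theorem 3).
- For the diameter on a line, every deterministic algorithm has ratio $\Omega(k/\log k)$, with $m=k^{O(\log k)}$ (Theorem 4). On instances of this size, our randomized ratio is polylogarithmic in $k$.

We do not optimize $c$, which is large. Our algorithms solve a very large finite game, so we make no claim of efficiency. The dependence on $k$ for arbitrary $H$-metrics remains open.

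To design the algorithms, we relax $k$-MPMD to a game on a tree, in which one pays for an edge whenever a residue modulo $k$ attached to it changes. By the minimax theorem, we may assume that the input distribution is known. Our strategy keeps each residue at a quantile of its posterior law under the optimal solution. These quantiles are not consistent with one another, and we repair them with a flow sampled from the posterior. The main step is to maintain this sample with few changes. For the diameter, we use a tree that also partitions time, at a scale chosen to balance two losses of $\sqrt k$.

### Related Work

Kawase and Nakayoshi [15] studied a problem without locations in which a group is penalized unless its size is a multiple of $k$. They obtained the tight ratio $\Theta(\log k/\log\log k)$ by searching for a single hidden residue. Our game has one residue per edge, and the residues are coupled.

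Several of our tools come from other areas. Kesselheim et al. [16] developed the method of applying minimax and following the posterior of the offline optimum; see also [19] for the $k$-server problem. Adding a scaled excess to a quantile is modeled on the formula for conditional value-at-risk [20]. Top-down sampling in a tree goes back to Garg et al. [11], and our exponential moment estimate is of the kind used by Guo et al. [12]. The random partitions are Bartal's [5], applied online as in [13]. Time is treated as an additional coordinate in, e.g., [4, 6]. The deterministic lower bound adapts the doubling constructions for layered graph traversal [10] and the $k$-taxi problem [7].

### Paper Organization

Section 2 gives the definitions. Section 3 solves the game on trees, and Section 4 turns the solution into algorithms for $k$-MPMD. Section 5 proves the lower bounds.

## 2 Preliminaries

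### 2.1 Minimum-cost Perfect $k$-way Matching with Delays

Let $k\ge2$ and let $(\chi,d)$ be a metric space. An instance consists of requests $u_1,\dots,u_m$, listed in order of arrival, where $k$ divides $m$. Request $u$ has an arrival time $\mathrm{atime}(u)$ and a position $\mathrm{pos}(u)\in\chi$. A request is *pending* if it has arrived and is unmatched.

At time $\tau$, an online algorithm knows $k$, the requests with arrival time at most $\tau$, and the distances among them. It may match a group $F$ of $k$ pending requests, paying the distance cost of $F$ plus $\sum_{u\in F}(\tau-\mathrm{atime}(u))$. All requests must eventually be matched. The total waiting cost equals the integral over time of the number of pending requests.

An algorithm is *$R$-competitive* if $\mathbb E[\mathcal{ALG}]\le R\cdot\mathcal{OPT}$ on every fixed instance, where $\mathcal{OPT}$ is the offline optimum. We write $\log$ for $\log_2$, and $x^+$ for $\max\{x,0\}$.

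### 2.2 Tour and Diameter Costs

For a set $F$ of requests, $d_{\mathrm{HC}}(F)$ is the length of a shortest closed tour through their positions, and $d_{\max}(F)$ is the largest distance between two of them. Both are $H$-metrics [14].

On a line we have $d_{\mathrm{HC}}=2d_{\max}$. In any metric, $d_{\mathrm{HC}}$ is within a factor $2$ of the minimum spanning tree cost. Hence a ratio for $d_{\mathrm{HC}}$ transfers to these two costs with a loss of a factor $2$.

### 2.3 Random Partitions

Fix a *level* $i\in\mathbb Z$. Give each $u_j$ an independent radius $R_j\in[0,2^{i-1}]$ with density proportional to $e^{-\nu_j x}$, where $\nu_j=2^{1-i}\ln(1+j^2)$. The *level-$i$ index* of a request is the least $j$ such that it lies within distance $R_j$ of $u_j$. It can be computed on arrival. Requests with the same index are at distance at most $2^i$. A set is *split* at level $i$ if its members do not all have the same index.

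**Lemma 1.** *A set $F\subseteq\{u_1,\dots,u_n\}$ is split at level $i$ with probability at most $\beta_n d_{\max}(F)/2^i$, where $\beta_n=6\ln(1+n^2)$.*

*Proof.* If $F$ is split, then the first ball meeting $F$ does not contain $F$. Let $a$ be the distance from $u_j$ to $F$. Ball $j$ meets $F$ without containing it with probability at most
$$\Pr[a\le R_j<a+d_{\max}(F)]\le \nu_j\,d_{\max}(F)\bigl(\Pr[R_j\ge a]+j^{-2}\bigr).$$
Multiply by the probability that no earlier ball meets $F$, and sum over $j\le n$. The terms $\Pr[R_j\ge a]$ contribute at most $1$, and the terms $j^{-2}$ at most $2$. The total is at most $3\nu_n d_{\max}(F)$. ∎

## 3 An Offset Game on Trees

### 3.1 The Relaxation

Fix a rooted tree in which every node has at most two children and depth less than $h$. Each non-root node $v$ has a weight $w_v\ge0$. We write $v'\prec v$ if $v'$ is a child of $v$. Let $T$ be a power of two. For sequences $x_v(1),\dots,x_v(T)$, with the convention $x_v(0)=0$, define the *switching cost*
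$$\mathrm{sw}(x)=\sum_{v\ne\mathrm{root}} w_v\cdot|\{t: x_v(t)\ne x_v(t-1)\}|.$$

In round $t=1,\dots,T$ of the *offset game*, an input $a_v(t)\in\mathbb Z_k$ is revealed for every node. The player then chooses integers $q_v(t)$ with
$$q_v(t)\ge\sum_{v'\prec v}q_{v'}(t)\quad\text{for all }v,\qquad q_{\mathrm{root}}(t)\equiv a_{\mathrm{root}}(t).$$
All congruences are modulo $k$, and the sum is $0$ at a leaf. Such a sequence $q$ is a *plan*. Its *offsets* are $c_v(t)=a_v(t)-q_v(t)\in\mathbb Z_k$, and its cost is
$$\sum_t q_{\mathrm{root}}(t)+\mathrm{sw}(c).$$
One may think of $a_v$ as the number of arrivals below $v$, and of $q_v$ as the number still pending. The offset then changes only when a group has members both inside and outside the subtree of $v$.

It is enough to choose offsets with $c_{\mathrm{root}}=0$. Working upward, we take the least feasible $q_v\equiv a_v-c_v$. Then
$$\pi_v:=q_v-\sum_{v'\prec v}q_{v'}\in\{0,\dots,k-1\},\qquad q_{\mathrm{root}}=\sum_v\pi_v .$$

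For the rest of this section, fix $K>0$ and a known distribution on the inputs that have a plan of cost at most $K$. For each such input fix such a plan $q^*$, with offsets $c^*$. The symbols $\Pr_t$ and $\mathbb E_t$ denote conditioning on the *history*, that is, on the inputs of rounds $1,\dots,t$. We put $\varepsilon=1/(100h)$. We write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $h+\log(kT)$.

### 3.2 Sampling a Hidden Flow

The next lemma imitates a flow that depends on the whole input, including its future.

**Lemma 2.** *Let $X_v(t)\in[0,2k]$ be multiples of $1/h$ determined by the whole input. Suppose that $X_{\mathrm{root}}=0$ and $\mathrm{sw}(X)\le K'$ always hold, and put $b_v=X_v-\sum_{v'\prec v}X_{v'}$. There are an integer $L\le\mathrm{poly}$ and a randomized online procedure that outputs finite multisets $S_v(t)$ of reals with the following properties.*

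*(a) Define $Y$ by $Y_v-\sum_{v'\prec v}Y_{v'}=\frac1L\sum_{b\in S_v}b$. Then $Y_{\mathrm{root}}=0$ and $\mathbb E[\mathrm{sw}(Y)]\le\mathrm{poly}\cdot K'$.*

*(b) Fix $v$, $t$, the history, and $A\subseteq\mathbb R$. Let $N$ count the elements of $S_v(t)$ in $A$, and let $P=\Pr_t[b_v(t)\in A]$. Then $\mathbb E_t[N]\le2LP$, and $|N/L-P|\le\varepsilon$ with probability at least $1-1/k$.*

*Proof.* Put $D=h+\log T$. We encode all of $X$ as one labeled tree of depth at most $D$, and maintain samples of that tree.

*Bundles.* Let $\mathcal D_v$ be the partition of $\{1,\dots,T\}$ into maximal dyadic intervals on which $X_v$ is constant. An *atom* is a pair $(x,t)$ of a node and a round, and its value is $b_x(t)$. Suppose that $x$ lies in the subtree of $v$. Among the partitions $\mathcal D_y$ for $y$ on the path from $x$ to $v$, take the longest interval $I$ containing $t$. We put the atom into the *bundle* $\mathcal B(v,I)$.

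Dyadic intervals are nested or disjoint. Hence each bundle of a child of $v$ lies inside one bundle of $v$.

We claim that the round-$t$ atoms of $\mathcal B(v,I)$ have the same total value for every $t\in I$. We use induction from the leaves. If $I\notin\mathcal D_v$, a nonempty bundle $\mathcal B(v,I)$ is a union of bundles $\mathcal B(v',I)$ with $v'\prec v$, and the claim follows. Now let $I\in\mathcal D_v$. The round-$t$ atoms in the subtree of $v$ sum to $X_v(t)$, which is constant on $I$. Those outside $\mathcal B(v,I)$ belong to bundles $\mathcal B(v,I')$ with $I'\supsetneq I$, which are covered by the first case. This proves the claim.

*Positions.* We define a fixed tree of *positions*. Each has a type $(v,J)$ with $J$ dyadic, and the root position has type $(\mathrm{root},\{1,\dots,T\})$. A non-terminal position of type $(v,J)$ has the following children:

- one *entry* position of type $(v',J)$ for each $v'\prec v$;
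- if $|J|>1$, one position of type $(v,J')$ for each half $J'$ of $J$;
- if $|J|=1$, one *terminal* of type $(v,J)$, which has no children.

The root position also counts as an entry.

We send all atoms down this tree. A position of type $(v,J)$ passes its atoms from $\mathcal B(v',J)$ to the entry child of type $(v',J)$. It passes every other atom to the non-entry child whose interval contains the round of that atom. By induction, an entry receives a whole bundle or nothing, and the atom $(v,t)$ ends alone in a terminal of type $(v,\{t\})$. We call that terminal *occupied*.

By the claim, the round-$t$ atoms reaching a position $p$ have a total $s_p$ that is the same for all $t$ in the interval of $p$. For a non-terminal $p$ and every such $t$,
$$s_p=\sum\{s_{p'}: p'\text{ is a child of }p\text{ whose interval contains }t\}.\tag{1}$$

The *price* of an entry $p$ of type $(v,J)$ is $w_v$ if $s_p\neq0$. All other prices are $0$. If $X_v$ changes $n_v\geq1$ times, then $v$ has at most $2n_v\log T+1\le2Dn_v$ nonempty bundles. If $X_v$ never changes, then $v$ has one bundle, with total $0$. So the total price is at most $2DK'$.

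Let $W_p=2DK'$ at the root position. At any other position, let $W_p$ be the total price in the subtree of $p$, rounded up to a power of two if it is positive. Then
$$\sum_pW_p\le6D^2K'.\tag{2}$$

The *label* of a non-terminal position lists, for each child $p'$, the numbers $s_{p'}$ and $W_{p'}$ and whether $p'$ is occupied. Each $s_{p'}$ is a multiple of $1/h$ of absolute value at most $2^{h+2}k$. Each positive $W_{p'}$ is within a factor $2\cdot5^D$ of some weight. Hence the labels come from a set $\Lambda$ with $\ln|\Lambda|=O(D+\log k)$.

*One sample.* A *context* $\kappa$ consists of a position $p$ and an assignment of labels to its proper ancestors. We identify $\kappa$ with the event that these are the true labels. It determines $s_p$ and $W_p$, and we write $W_\kappa$ for the latter.

For non-terminal $p$, let $\mu_\kappa(t)$ be the law of the label of $p$ given $\kappa$ and the history. Put $\theta=\varepsilon/(8D)$. We keep a vector $\hat\mu_\kappa$, initially $\mu_\kappa(0)$. In each round, any coordinate that is not within a factor $e^{\theta}$ of its value in $\mu_\kappa(t)$ is reset to that value. Updates stop if $\Pr_t[\kappa]=0$. Let $\Delta_\kappa(t)$ be the $\ell_1$-change of $\hat\mu_\kappa$ in round $t$.

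We also keep a random label $\xi_\kappa(t)$ with law $\hat\mu_\kappa/\|\hat\mu_\kappa\|_1$. Consecutive rounds are coupled optimally, so this label changes with probability at most $2\Delta_\kappa(t)$. Different contexts use independent randomness.

The sample of round $t$ is built from the top. The context of the root position is *selected*. If $\kappa$ is selected at $p$, then its extension by $\xi_\kappa(t)$ is selected at every child of $p$. Each step reproduces the posterior probabilities within a factor $e^{2\theta}$. Therefore:

(∗) Given the history and a selected context $\kappa$, any context $\kappa'$ extending $\kappa$ is selected with probability within a factor $e^{2\theta D}\le1+\varepsilon/2$ of $\Pr_t[\kappa'\mid\kappa]$.

In particular, selected contexts have positive probability, so the sampled values satisfy (1).

We maintain $L$ independent samples. The multiset $S_v(t)$ collects the values $s_p$ of their occupied terminals of type $(v,\{t\})$ in round $t$.

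*Proof of (a).* For one sample, let $y_v(t)$ be the sum of the sampled $s_p$ over the entries of type $(v,J)$ with $t\in J$. By (1), $y_v(t)-\sum_{v'\prec v}y_{v'}(t)$ is the sum of the values at the terminals of type $(v,\{t\})$. Thus $Y$ is the average of the $L$ copies of $y$, and $Y_{\mathrm{root}}=0$. It suffices to bound $\mathbb E[\mathrm{sw}(y)]$.

We first show that
$$\mathbb E\Bigl[\sum_t\Delta_\kappa(t)\Bigm|\kappa\Bigr]\le\frac{4\ln|\Lambda|}{\theta}.\tag{3}$$
Condition on $\kappa$, and let $\ell$ be the true label. The potential $-\ln\hat\mu_\kappa(\ell)+\|\hat\mu_\kappa\|_1-1$ is nonnegative. Its initial expectation is an entropy, and so is at most $\ln|\Lambda|$. Resetting a coordinate from $x'$ to $x$ lowers its expectation, given the history, by $x\ln(x/x')-x+x'$. This is at least $\theta|x-x'|/4$, because $x/x'\notin[e^{-\theta},e^\theta]$. This proves (3).

Consider a maximal run of rounds during which the sampled $s_p$ of an entry keeps one nonzero value. The run causes at most two changes of $y$. So $\mathrm{sw}(y)$ is at most twice the total price of all runs. By (∗), the runs present in round $0$ have expected price at most $4DK'$.

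A run that starts in round $t\ge1$ lies below a selected context $\kappa$ whose label has just changed. By (∗), $\kappa$ is selected with probability at most $2\Pr_t[\kappa]$. Whatever its new label is, the expected sampled price below it is at most $2W_\kappa$. The selection, the change, and the sample below use independent randomness. Hence these runs have expected total price at most
$$8\sum_{\kappa}W_\kappa\sum_t\mathbb E\bigl[\Pr\nolimits_t[\kappa]\,\Delta_\kappa(t)\bigr]
=8\sum_\kappa W_\kappa\Pr[\kappa]\;\mathbb E\Bigl[\sum_t\Delta_\kappa(t)\Bigm|\kappa\Bigr].$$
The equality holds because the history determines $\Delta_\kappa(t)$. By (2) and (3), this is at most $\mathrm{poly}\cdot K'$.

*Proof of (b).* Let $N_1$ be the contribution of one sample to $N$. In the true tree, exactly one terminal of type $(v,\{t\})$ is occupied, and its value is $b_v(t)$. By (∗), $\mathbb E_t[N_1]$ is within a factor $1+\varepsilon/2$ of $P$. For the same reason, the expected contribution below a selected context is at most $2$, also when its label is fixed.

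Put $\gamma_0=1/(8D)$, $\gamma_{i+1}=\gamma_i(1+2\gamma_i)$, and $\eta=\ln(1+\gamma_0)\ge1/(9D)$. Then $\gamma_D\le2\gamma_0$. We claim that the contribution $N'$ below a selected context of height at most $i$ satisfies
$$\mathbb E[e^{\eta N'}]\le1+\gamma_i\,\mathbb E[N'].$$
At a terminal we have $N'\in\{0,1\}$, so this holds. For the induction step, fix the label, and let $n\le2$ be the resulting expected contribution. The children are independent, so the exponential moment is at most $e^{\gamma_in}\le1+\gamma_in+\gamma_i^2n^2\le1+\gamma_{i+1}n$. Averaging over the label proves the claim.

Thus $\mathbb E_t[e^{N_1/(9D)}]\le2$. By Bernstein's inequality for sub-exponential variables [21, Section 2.8], the average of $L$ independent copies deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\Omega(L\varepsilon^2/D^2))$. Some $L=O(D^2\varepsilon^{-2}\log k)$ makes this at most $1/k$. ∎

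### 3.3 Anchors

For $0\le j\le h$, put $\lambda_j=2+j/h$ and $\alpha_j=1/\lambda_j$. Then $\alpha_j\in[1/3,1/2]$ and $\alpha_j-\alpha_{j+1}\ge8\varepsilon$.

Let $v$ have depth $j$ and let $z\in\mathbb Z_k$. Let $\delta$ be the representative of $c^*_v(t)-z$ in $(-k/2,k/2]$. We call $z$ an *$s$-anchor* of $v$ in round $t$ if
$$\Pr\nolimits_t[\delta>0]\le\alpha_j-s\varepsilon,\qquad \Pr\nolimits_t[\delta\ge0]\ge\alpha_{j+1}+s\varepsilon,\qquad \Pr\nolimits_t[|\delta|\le k/8]\ge\tfrac12+s\varepsilon .$$

We maintain a value $z_v$, initially $0$. If $z_v$ is not a $2$-anchor and some $3$-anchor exists, we replace $z_v$ by a $3$-anchor. Otherwise we keep it. Let $\delta_v$ be the representative of $c^*_v-z_v$ in $(-k/2,k/2]$.

**Lemma 3.** *It holds that $\mathbb E[\mathrm{sw}(z)]\le2\varepsilon^{-2}\ln(k+1)\,K$.*

*Proof.* For distributions $\mu,\mu'$ on $\mathbb Z_k$, put
$$H(\mu,\mu')=\sum_a(\mu_a+1/k)\ln\frac{\mu_a+1/k}{\mu'_a+1/k}.$$
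This is at most $2\ln(k+1)$. By Pinsker's inequality, it is at least the squared total variation distance between $\mu$ and $\mu'$.

Fix $v$. Let $\hat\mu$ be the posterior law of $c^*_v$ at the last replacement of $z_v$, and initially the point mass at $0$. Then $z_v$ satisfies the $3$-anchor conditions under $\hat\mu$. Hence, at a replacement, the current posterior $\mu$ has total variation distance at least $\varepsilon$ from $\hat\mu$.

Consider the potential $H(\mathbf 1_{c_v^*},\hat\mu)$, where $\mathbf 1_{c_v^*}$ is the point mass at the current $c_v^*$. It starts at $0$. A change of $c^*_v$ raises it by at most $2\ln(k+1)$. A replacement lowers its conditional expectation by exactly $H(\mu,\hat\mu)\ge\varepsilon^2$. Multiplying by $w_v$ and summing over $v$ proves the lemma. ∎

Fix a round and its history, and put $g_v=\mathbb E_t[q_v^*]$. Note that $g_v\ge\sum_{v'\prec v}g_{v'}$. Call $v$ *quiet* if $g_v\le\varepsilon k/8$. Let $\mathcal G_v$ be the event $q_v^*\le k/8$. It fails with probability at most $8g_v/k$, which is at most $\varepsilon$ at a quiet node.

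**Lemma 4.** *If $v$ is quiet, then $z_v$ is a $2$-anchor. Moreover, there is an integer $r_v\equiv a_v-z_v$, determined by the history, such that $0\le r_v\le2g_v$ and $\delta_v=r_v-q_v^*$ on $\mathcal G_v$. Finally, $\mathbb E_t[\delta_v^+]\le6g_v$.*

*Proof.* Let $j$ be the depth of $v$, and let $r$ be the least integer with $\Pr_t[q_v^*\le r]\ge\alpha_{j+1}+4\varepsilon$. Then $0\le r\le k/8$. For $z=a_v-r$, we have $\delta=r-q_v^*$ on $\mathcal G_v$. The three probabilities in the definition are therefore at most $\alpha_{j+1}+5\varepsilon$, at least $\alpha_{j+1}+3\varepsilon$, and at least $1-\varepsilon$, respectively. So a $3$-anchor exists, and the rule makes $z_v$ a $2$-anchor.

Some outcome in $\mathcal G_v$ has $|\delta_v|\le k/8$. Let $r_v\in[-k/8,k/4]$ be the value of $\delta_v+q_v^*$ at that outcome. Everywhere on $\mathcal G_v$, the number $r_v-q_v^*$ lies in $[-k/4,k/4]$ and is congruent to $\delta_v$, so it equals $\delta_v$.

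The event $\mathcal G_v\cap\{\delta_v\ge0\}$ has positive probability, which gives $r_v\ge0$. The event $\mathcal G_v\cap\{\delta_v\le0\}$ has probability at least $1/2$, which gives $r_v\le2g_v$. Finally, $\mathbb E_t[\delta_v^+]\le r_v+(k/2)(8g_v/k)\le6g_v$. ∎

### 3.4 The Strategy and Its Cost

Put $K_1=16\varepsilon^{-2}\ln(k+1)K$. If the updates of some round would make $\mathrm{sw}(z)$ exceed $K_1$, the strategy *gives up*, and the anchors are frozen from then on. By Lemma 3, this has probability at most $1/8$.

For $v$ of depth $j$, define $X_v=\lambda_j\delta_v^+$. Then $\mathrm{sw}(X)\le K+K_1$ always holds. Since $c^*_{\mathrm{root}}=0$, we have $z_{\mathrm{root}}=0$ and $X_{\mathrm{root}}=0$. We apply Lemma 2 to $X$ and play the offsets
$$c_v=z_v+\lceil Y_v\rceil .$$

**Lemma 5.** *In every round before the strategy gives up, $\mathbb E_t[\pi_v]=O(Lh)\,g_v$ for all $v$.*

*Proof.* If $v$ is not quiet, then $\pi_v<k<8g_v/\varepsilon$. So let $v$ be quiet, of depth $j$. All its descendants are quiet as well. Put $\zeta=r_v-\sum_{v'\prec v}r_{v'}$. Then $|\zeta|\le2g_v$, and
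$$\pi_v\equiv\zeta-\lceil Y_v\rceil+\sum_{v'\prec v}\lceil Y_{v'}\rceil.\tag{4}$$
We show that the right-hand side is rarely negative.

The event $\mathcal G_v$ implies $\mathcal G_{v'}$ for $v'\prec v$. As $q^*$ is a plan, Lemma 4 gives $\delta_v\le\zeta+\sum_{v'\prec v}\delta_{v'}$ on $\mathcal G_v$. Recall that $b_v=\lambda_j\delta_v^+-\lambda_{j+1}\sum_{v'\prec v}\delta_{v'}^+$. It follows that, on $\mathcal G_v$,
$$b_v\le\lambda_j\zeta^+,\qquad\text{and}\qquad b_v\le\lambda_{j+1}\zeta\ \text{ if }\zeta<0\le\delta_v.\tag{5}$$

Consider the following conditions.

1. No element of $S_v$ exceeds $\lambda_j\zeta^+$.
2. If $\zeta>0$, at most $\alpha_jL$ elements of $S_v$ are positive.
3. If $\zeta<0$, at least $\alpha_{j+1}L$ elements of $S_v$ are at most $\lambda_{j+1}\zeta$.

By (5) and Lemma 2(b), condition 1 fails with probability at most $16Lg_v/k$. For condition 2, note that $\Pr_t[b_v>0]\le\Pr_t[\delta_v>0]\le\alpha_j-2\varepsilon$. For condition 3, (5) gives $\Pr_t[b_v\le\lambda_{j+1}\zeta]\ge\alpha_{j+1}+\varepsilon$. So the applicable one of these two fails with probability at most $1/k$. It applies only if $\zeta\ne0$, and then $1\le2g_v$. Since $\pi_v<k$, failures contribute $O(L)g_v$ to $\mathbb E_t[\pi_v]$.

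If all three conditions hold, then $Y_v-\sum_{v'\prec v}Y_{v'}\le\zeta$. The right-hand side of (4) is then nonnegative, and hence is at least $\pi_v$. This gives
$$\pi_v\le|\zeta|+\frac1L\sum_{b\in S_v}|b|+2\cdot\mathbf 1[Y_{v'}\ne0\text{ for some }v'\prec v].$$
By Lemmas 2(b) and 4, the second term has expectation at most $2\,\mathbb E_t|b_v|\le72g_v$. The indicator is $1$ only if $S_x$ has a nonzero element for some descendant $x$ of $v$. The $\delta$'s are integers, so Lemma 4 gives $\Pr_t[b_x\ne0]\le12g_x$. The indicator therefore has expectation at most $24L\sum_xg_x\le24Lh\,g_v$. ∎

**Theorem 1.** *There is $\rho\le\mathrm{poly}$ such that, for every $K>0$, some randomized online strategy for the offset game has the following property. On every input that has a plan of cost at most $K$, it pays at most $\rho K$ with probability at least $3/4$.*

*Proof.* First fix a distribution on such inputs. We have $\sum_vg_v\le h\,g_{\mathrm{root}}$. By Lemma 5, the expected sum of $q_{\mathrm{root}}(t)$ before giving up is $O(Lh^2)K$. Also, $\mathrm{sw}(c)\le\mathrm{sw}(z)+\mathrm{sw}(Y)$ has expectation at most $\mathrm{poly}\cdot K$. By Markov's inequality, for a suitable $\rho\le\mathrm{poly}$, the cost before giving up exceeds $\rho K$ with probability at most $1/8$. So the strategy succeeds with probability at least $3/4$.

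There are finitely many inputs and finitely many deterministic rules for choosing offsets. The minimax theorem, applied to the indicator of success, gives one randomized strategy that works for every input. ∎

## 4 $k$-MPMD with Tour and Diameter Costs

We treat the two costs together. Put $\sigma=1$ for $d_{\mathrm{HC}}$ and $\sigma=\sqrt k$ for $d_{\max}$.

### 4.1 Trees over Space and Time

*Drawing level $i$* means choosing the radii of Section 2.3 and a set $G_i$ of times. For $d_{\mathrm{HC}}$, the set $G_i$ is empty. For $d_{\max}$, it is a grid of spacing $2^i/\sigma$ with a uniformly random shift. In the analysis, we regard all radii of a level as chosen at once.

Let $B$ and $M$ be powers of two. The tree $\mathcal T(B,M)$ uses the levels $i$ with $B/M\le2^i\le BM^4$. Let $i_1$ be the highest of them. The *level-$i$ windows* are the intervals $[s,s')$ into which $G_i\cup\dots\cup G_{i_1}$ cuts the time axis. For $d_{\mathrm{HC}}$, the whole axis is the only window.

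A node of level $i$ consists of indices $j_i,\dots,j_{i_1}\in\{1,\dots,M\}$ and a level-$i$ window, and has weight $2^i$. Its parent is obtained by dropping $j_i$ and enlarging the window. The nodes of level $i_1$ are the children of the root, whose window is the whole axis.

The *region* of a node is the set of requests with its indices. The node *contains* those requests of its region that arrive during its window. Let $N_v$ be the number of these that have arrived so far. A node is *live* during its window and *expired* afterward.

### 4.2 The Algorithm

**Start-up.** The algorithm first matches $k$ pending requests at the same position whenever it can. If nothing is ever left pending, its cost is $0$. Once something is left pending, it waits until the next arrival or until its waiting cost reaches the least positive distance seen so far, whichever comes first. The start-up then ends. We rescale time and distance so that the cost paid so far is $1$.

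Any solution either makes a group of positive distance cost before this moment, or has at least as many pending requests throughout. Hence $\mathcal{OPT}\ge1$. Each start-up group consists of simultaneous requests at one position. It affects no residue in any tree, and we ignore it.

**Phases.** Phase $j=1,2,\dots$ has budget $B=2^j$ and a parameter $M$, and works in $\mathcal T(B,M)$. Initially, $M$ is the least power of two that is at least $\max\{k,M_0\}$, where $M_0\ge64$ is an absolute constant.

Put $\Delta=B/M^4$. Let $\tau$ be the start of the phase or a later arrival time. The phase has *steps* at those of the times $\tau,\tau+\Delta,\dots,\tau+B$ that precede the next arrival. There are at most $T=M^6$ steps before request $M+1$ arrives.

Each step is a round of an offset game, with input $a_v=N_v$ at the live nodes and $0$ elsewhere. The game needs a finite tree that is known in advance. For this, we name a child by its index and by the number of the first step in its window. This embeds all nodes that are live at some step into a complete $MT$-ary tree. We make that tree binary by inserting nodes of weight $0$ and input $0$. Plans extend to the inserted nodes by summation. The height is $O(\log^2M)$.

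We play with weights $w_v/\Delta$ and multiply all game costs by $\Delta$. A plan thus costs $\Delta\sum_tq_{\mathrm{root}}(t)+\mathrm{sw}(c)$. Let $\rho=(\log M)^{O(1)}$, with $\rho\geq1$, be the factor of Theorem 1. The phase uses a fresh copy of that strategy, with $K=B/\rho$ in these units. We choose $M_0$ so that $M^2\ge4\rho$ always holds.

A step proceeds as follows.

1. If more than $M$ requests have arrived, replace $M$ by $M^2$ and start the next phase at once.
2. Play one round. Let $\Xi=\sum_{v\text{ expired}}w_v(N_v\bmod k)/k$. If $\Xi$ or the game cost so far exceeds $B$, start the next phase at once.
3. Otherwise, *execute* the step. Take $q_v$ from the game at live nodes, and put $q_v=0$ at all other nodes. Let $f_v$ be the number of pending requests contained in $v$, minus $q_v$. Apply the following rule as long as some $f_v\ge k$.

**Matching rule.** Choose a lowest node $v$ with $f_v\ge k$, and give it the quota $k$. A non-leaf node divides its quota among children $v'$ with $f_{v'}>0$. Every chosen child gets exactly $f_{v'}$, except that the last may get less. Each leaf supplies as many pending requests as its quota, and these $k$ requests are matched. This is possible because $f_v\le\sum_{v'\prec v}f_{v'}$ at every non-leaf node.

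**Adding levels.** Each level is drawn only once. The levels up to the top of phase 1 are drawn independently, as needed.

Suppose that a phase with parameters $(B,M)$ ends. Call a request *old* if it had arrived by the last executed step so far. A *block* is a node of weight $BM^2$ that contains an old request. Each new top level $i$ is drawn conditioned on the following event: for every block, its old requests are not split at level $i$, and $G_i$ misses its window.

### 4.3 Competitive Ratio of the Algorithm

We bound the waiting cost and the distance cost by the budgets, and then bound the budgets by $\mathcal{OPT}$.

#### Waiting Cost

**Lemma 6.** *The waiting cost during a phase is at most $B$. If a phase never ends, all requests are matched.*

*Proof.* After an executed step, $f_{\mathrm{root}}$ is a multiple of $k$ and is less than $k$. So at most $q_{\mathrm{root}}$ requests are pending. The next step follows within time $\Delta$, unless a complete series $\tau,\dots,\tau+B$ has been executed. In that case $q_{\mathrm{root}}=0$ at some step of the series, since otherwise the game cost would exceed $B$. Nothing is then pending until the next arrival. Hence the waiting cost is at most $\Delta\sum q_{\mathrm{root}}\le B$, where the sum is over the executed steps. ∎

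#### Distance Cost

Let $\varphi(x)=\mathbf 1[x\not\equiv0]$ for $d_{\mathrm{HC}}$, and $\varphi(x)=(x\bmod k)/k$ for $d_{\max}$. In both cases $\varphi$ is subadditive and at most $1$. Write $\|x\|=\sum_{v\neq\mathrm{root}}w_v\varphi(x_v)$.

**Lemma 7.** *Suppose that the rule forms a group $F$ at $v$, and let $\psi(F)$ be the resulting decrease of $\|f\|$. If $v$ is a leaf, then $\psi(F)=0$. Otherwise $\psi(F)$ is at least the weight of a child of $v$. If $v$ is not the root, the distance cost of $F$ is at most $8\psi(F)+kB/M$.*

*Proof.* At $v$ and its ancestors, $f$ drops by $k$, so the residues do not change. A leaf has diameter at most $B/M$, which settles the case of a leaf.

Otherwise, call a proper descendant of $v$ *used* if its quota is positive, and *full* if moreover its quota equals its value of $f$. Every used node $x$ has $0<f_x<k$. So $v$ has at least two used children, and at least one of them is full.

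For $d_{\max}$, no term of $\|f\|$ increases, and the residues of the children of $v$ drop by $k$ in total. Hence $\psi(F)$ is at least the weight of a child. If $v$ is not the root, then $d_{\max}(F)\le w_v\le2\psi(F)$.

For $d_{\mathrm{HC}}$, $\psi(F)$ is the total weight of the full nodes. The other used nodes form downward paths, at most one hanging from $v$ and at most one from each full node. Weights halve along these paths, so all used nodes together weigh at most $4\psi(F)$.

Now suppose that $v$ is not the root, and visit $F$ in depth-first order. Requests in different leaves are no farther apart than their leaves are in the tree. Requests in one leaf are within distance $B/M$. So the tour has length at most $8\psi(F)+kB/M$. ∎

Let $e_v$ be minus the number of matched requests contained in $v$, plus $N_v$ if $v$ is expired. We evaluate $e$ at the last executed step, and put $e=0$ before the first one. Let $c_v$ be the game's offset if $v$ is live, and $0$ otherwise. During an executed step we have $f_v\equiv e_v+c_v$. Define $\Phi=\|e\|+\sum_F\psi(F)$, where the sum is over all groups formed so far.

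**Lemma 8.** *Throughout a phase with parameters $(B,M)$, we have $\Phi\le10B$, and every group formed so far lies in one node of weight $BM^2$.*

*Proof.* We use induction over the phases. At the start of a phase, $c=0$. During the phase, $\|e+c\|+\sum_F\psi(F)$ can increase for two reasons. Expirations add at most $\Xi\le B$. Changes of $c$ add at most $2B$: the game's switching cost is at most $B$, and resetting $c_v$ on expiration at most doubles it. Moreover, $\|e\|\le\|e+c\|+B$. So $\Phi$ exceeds its value at the start of the phase by at most $4B$.

If $\Phi\le10B$, then by Lemma 7 each new group is formed at a non-root node of weight at most $20B\le BM^2$.

It remains to consider the change of trees after a phase with parameters $(B,M)$. We show that $\Phi$ grows by at most $B$ and that no group is separated. This suffices, since $10B+B+4(2B)\le10(2B)$.

By the conditioning, every node of weight at most $BM^2$ that contains old requests keeps these requests and its window, if its level is still used. So its term in $\|e\|$ is unchanged, and every group stays inside one block.

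Each block has $e\equiv0$, since otherwise its term would be at least $BM^2/k>10B$. The number of matched requests in a block is a multiple of $k$. Hence every expired block has $N\equiv0$.

The old requests of a higher node of the new tree are those of a union of blocks. If that node is expired, so are these blocks. Therefore $e\equiv0$ at all higher nodes.

Finally, a new bottom level has at most $M$ nonzero terms. All new bottom levels together add at most $M\cdot B/M=B$. ∎

Let $J$ be the number of phases. A phase forms at most $M/k$ groups, so Lemmas 6–8 give
$$\mathcal{ALG}=O(2^J).\tag{6}$$

#### Competitive Ratio

Fix an optimal solution. Let $t_F$ be the time at which it matches a group $F$, and write $t_u=t_F$ for $u\in F$. Let $p(\tau)$ be the number of requests $u$ with $\mathrm{atime}(u)<\tau\le t_u$.

For $d_{\mathrm{HC}}$, fix a shortest tour of each optimal group, and let $n_i$ be the number of tour edges split at level $i$. For $d_{\max}$, let $n_i$ be the number of optimal groups split at level $i$. In both cases, put
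$$\Gamma_i=2^i\Bigl(\sigma n_i+\sum_{\tau\in G_i}p(\tau)\Bigr).$$

**Lemma 9.** *Given everything that precedes the drawing of level $i$, the expectation of $\Gamma_i$ is at most $2\beta_m\sigma\,\mathcal{OPT}$.*

*Proof.* Without conditioning, Lemma 1 bounds the expectation of the first term by $\beta_m\sigma$ times the optimal distance cost. The second term has expectation at most $\sigma$ times the optimal waiting cost.

A conditioned level satisfies $2^i\ge2BM^4$, where $(B,M)$ are the parameters of the phase that has just ended. There are at most $M$ blocks. Each has diameter at most $BM^2$, and for $d_{\max}$ its window has length at most $BM^2/\sigma$. So the conditioning event fails with probability at most $M(\beta_M+1)BM^2/2^i\le1/2$. Conditioning therefore at most doubles the expectation. ∎

The *input of a phase* consists of all its scheduled steps before request $M+1$ arrives, padded with zero rounds to length $T$. It does not depend on the random choices of that phase's strategy. Put $\Gamma=\mathcal{OPT}+\sum_i\Gamma_i$, where the sum is over the levels of the phase.

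**Lemma 10.** *The input of a phase has a plan of cost at most $8\Gamma+2B/M^2$. Moreover, $\Xi\le4\Gamma$ at each of its steps.*

*Proof.* A time interval of length $x$ contains at most $x/\Delta+M+1$ steps. At most $M$ requests are involved. So charging waiting by steps instead of by time adds at most $M(M+1)\Delta\le2B/M^2$. In the padding rounds we put $q=0$.

*Tour cost.* Here $\Xi=0$. Let $q_v$ be the number of requests in $v$ that are pending in the optimal solution. The offset of $v$ changes only when an optimal group has a tour edge leaving $v$. If $i$ is the highest level of the phase that splits such an edge, its tree path has weight at most $2^{i+2}$. So the switching cost is at most $4\sum_i\Gamma_i$, and padding at most doubles it. The waiting is at most $\mathcal{OPT}$.

*Diameter.* For an optimal group $F$, let $i(F)$ be the highest level of the phase that splits it, if there is one. At time $\tau$, let $s_i$ be the start of the current level-$i$ window. Say that an arrived request $u\in F$ is *counted at level $i$* if
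$$t_F>\tau,\qquad\text{or}\qquad i(F)\text{ exists and }t_F\ge s_{\min\{i,\,i(F)\}}.$$
The root has level $i_1+1$. For a live node $v$, let $q_v$ be the number of requests in its region that are counted at its level. Put $q_v=0$ elsewhere.

A request counted at one level is counted at all higher levels. The arrived requests that are not counted at the root form whole groups. Hence $q$ is a plan.

Let $v$ be a live non-root node of level $i$, and let $p_v$ be the part of $p$ that comes from its region. The region has $N_v+p_v(s_i)$ arrived requests with $t_u\ge s_i$, and these include all the counted ones. The uncounted ones among them belong to matched groups that are not split at any level $\ge i$. Such a group lies entirely in the region, and none of its members is counted. Therefore
$$q_v\equiv N_v+p_v(s_i).$$
So the offset of $v$ equals $-p_v(s_i)$ at every step of its window. It changes at most twice, and only if $p_v(s_i)>0$. A point of $G_i$ is a window boundary only at levels $\le i$, whose weights sum to at most $2^{i+1}$. Hence the switching cost is at most $4\sum_i\Gamma_i$.

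At the root, a split group $F$ remains counted for at most $2^{i(F)}/\sigma$ time after $t_F$. Since $k/\sigma=\sigma$, the waiting is at most $\mathcal{OPT}+\sigma\sum_F2^{i(F)}\le\Gamma$.

Finally, let $v$ be an expired node of level $i$ with window $[s,s')$. Exactly $N_v+p_v(s)-p_v(s')$ requests of its region have $t_u\in[s,s')$. Let $x_v$ count those whose group has $i(F)\ge i$. The others form whole groups. Thus
$$\frac{N_v\bmod k}{k}\le\frac{x_v}{k}+p_v(s)+p_v(s').$$
We have $\sum_vw_vx_v/k\le2\sum_F2^{i(F)}$. The other two terms, weighted by $w_v$, sum to at most $4\sum_i2^i\sum_{\tau\in G_i}p(\tau)$. Hence $\Xi\le4\Gamma$. ∎

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $c$ such that, for every $k\ge2$ and every metric space, the algorithm above is $O(\log^cm)$-competitive for $d_{\mathrm{HC}}$ and $O(\sqrt k\log^cm)$-competitive for $d_{\max}$, against an oblivious adversary. The hidden constants are absolute. In particular, the diameter on a line admits a randomized $O(\log^cm)$-competitive algorithm.*

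*Proof.* Every phase has $M\le M_*$ and $\rho\le\rho_*$, for some $M_*=O(m^2)$ and $\rho_*=O(\log^{O(1)}m)$. At most $r$ phases end in line 1 of a step, where $2^r\le\log m$.

Call a phase *light* if $\Gamma\le B/(16\rho)$, and *heavy* otherwise. This is determined once its levels have been drawn. In a light phase, Lemma 10 gives $\Xi\le B$ and a plan of cost at most $B/\rho$. By Theorem 1, a light phase ends in line 2 with conditional probability at most $1/4$.

Let $Z_j$ be the number of consecutive light phases that immediately follow phase $j$. At most $r$ of them end in line 1, and at most one never ends. Those ending in line 2 form at most $r+1$ runs. For each run, the conditional expectation of $2^{\text{length}}$ is at most $\sum_{f\ge0}2^f4^{-f}=2$. Hence, given everything drawn up to the start of phase $j$,
$$\mathbb E[2^{Z_j}]\le4^{r+1}\le4\log^2m .$$

Fix $n$ and put $J_n=\min\{J,n\}$. Regard the start-up as a heavy phase $0$. Considering the last heavy phase $j\le J_n$ shows that $2^{J_n}\le\sum_{\text{heavy }j\le J_n}2^{j+Z_j}$. Therefore
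$$\mathbb E[2^{J_n}]\le4\log^2m\cdot\mathbb E\Bigl[\sum_{\text{heavy }j\le J_n}2^j\Bigr].$$

Let $Q$ be the sum of $\Gamma_i$ over the levels with $2^i\ge\mathcal{OPT}/M_*$, up to the top level of phase $J_n$. A heavy phase $j\le J_n$ with $2^j>\mathcal{OPT}$ uses only such levels, so $2^j\le16\rho_*(\mathcal{OPT}+Q)$. The sum over the heavy phases is thus at most $32\rho_*(\mathcal{OPT}+Q)$.

Whether a level occurs in $Q$ is decided before that level is drawn. By Lemma 9, $\mathbb E[Q]$ is at most $2\beta_m\sigma\,\mathcal{OPT}$ times the expected number of levels in $Q$. Put $x=\mathbb E[2^{J_n}]/\mathcal{OPT}$, which is finite. By Jensen's inequality, that expected number is at most $\log(1+x)+O(\log m)$. We obtain
$$x\le O(\sigma\rho_*\log^3m)\cdot\bigl(\log m+\log(1+x)\bigr).$$
Since $\sigma\le m$, this gives $x=O(\sigma\rho_*\log^4m)$, independently of $n$.

Letting $n\to\infty$ shows that $J$ is almost surely finite, so all requests are matched. The ratio follows from (6), and the statement about the line follows from Section 2.2. ∎

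## 5 Lower Bounds

### 5.1 Randomized Algorithms for the Diameter

We first show that the factor $\sqrt k$ in Theorem 2 is necessary.

**Theorem 3.** *For $d_{\max}$ on the uniform metric with $k+\lfloor\sqrt k\rfloor$ points, every randomized algorithm has competitive ratio at least $\lfloor\sqrt k\rfloor/8$ on instances with $m=k(\lfloor\sqrt k\rfloor+1)$.*

*Proof.* Put $j=\lfloor\sqrt k\rfloor$, and let all distances be $1$. At time $0$, one request arrives at each of the $k+j$ points. At time $1/\sqrt k$, another $k-1$ requests arrive at each point of a uniformly random set $S$ of $j$ points. Matching the $k$ requests outside $S$ at time $0$ shows that $\mathcal{OPT}\le1+j/\sqrt k\le2$.

Consider a deterministic algorithm. If it forms no group before time $1/\sqrt k$, its waiting cost is at least $\sqrt k$. Otherwise its first group is independent of $S$, and so uses $jk/(k+j)\ge j/2$ points of $S$ in expectation. Only $k-1$ further requests appear at such a point, so all of them end up in groups of cost $1$. The expected cost is then at least $(j/2)(k-1)/k\ge j/4$. Yao's principle completes the proof. ∎

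### 5.2 Deterministic Algorithms for a Diameter on a Line

Let $k\ge8$ and $n=\lceil\log k\rceil$, so that $2n\le k$. We identify a string $x=(x_n,\dots,x_1)\in\{0,1\}^n$ with the point $\sum_ix_ik^i$ of the line. If the highest digit in which two strings differ is $i$, their distance lies in $[k^i/2,\,2k^i]$. We view the strings as the leaves of a binary tree that branches first on $x_n$. Define
$$S(x)=\{(x_n,\dots,x_{i+1},1-x_i,0,\dots,0):1\le i\le n\}.$$
This set has $n$ points and does not contain $x$.

**Theorem 4.** *For $k\ge8$ and the diameter on a line, every deterministic algorithm has competitive ratio at least $k/(2\lceil\log k\rceil+14)$ on instances with $m=k^{O(\log k)}$.*

*Proof.* For a subtree $U$, let $c(U)\in\mathbb Z_k$ be the number of requests in $U$ that the algorithm has matched, plus $1$ if the point $0$ lies in $U$. Walk down from the root, entering the $0$-child $U$ if $c(U)\in\{1,\dots,n\}$, and the $1$-child otherwise. Call the leaf reached the *position* of the algorithm.

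There are $N=k^n$ rounds, and round $r$ occupies the time interval $[r-1,r)$. Let $x^r$ be the position just before round $r$, and put $S_r=S(x^r)$. At the start of round $r$, we release fewer than $k$ requests at each point, so that the vector of total arrivals becomes congruent to $\mathbf 1_{S_r}-\mathbf 1_{\{0\}}$. At time $N$ we do the same with $S_{N+1}=\{0\}$. Then $k$ divides $m$, and $m\le(N+1)(2n+1)k$. Let $C_r$ be the cost that the algorithm incurs during round $r$.

*Claim 1. We have $C_r\ge k/2$. If $x^r$ and $x^{r+1}$ differ, with highest differing digit $i$, then $C_r\ge k^i/2$.*

A group with positive diameter costs at least $k/2$. Suppose that no such group is formed in round $r$, so that $c$ is constant during the round. Suppose also that fewer than $k$ requests are pending at some moment of the round. Their number is then $n-1$.

Let $\tilde c(U)$ be $|S_r\cap U|$ minus the number of pending requests in $U$. This quantity is additive, is congruent to $c(U)$, lies in $[1-n,n]$, and equals $1$ at the root. Since $2n\le k$, the walk enters only subtrees with $\tilde c\ge1$. So $x^r\in S_r$, a contradiction. Hence at least $k$ requests wait throughout the round, which proves the first statement.

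For the second statement, the walk has changed at digit $i$. So some group of round $r$ had members both inside and outside the corresponding $0$-child. Its diameter is at least $k^i/2$.

*Claim 2. We have $\mathcal{OPT}\le4k^n+(2n+6)\sum_rC_r/k$.*

Choose a string $z$ uniformly at random. If $z\ne x^r$, with highest differing digit $i$, let the *target* of round $r$ be $(z_n,\dots,z_i,0,\dots,0)\in S_r$. If $z=x^r$, let the target be $z$. The target at time $N$ is $0$.

The offline solution always matches $k$ requests at one point immediately. It maintains a point $y$, initially $0$, such that its pending vector is congruent to $\mathbf 1_{S_r}-\mathbf 1_{\{y\}}$. If $y\notin S_r$ and the target is in $S_r$, it matches the $k-1$ requests at $y$ with the request at the target, and the target becomes the new $y$. At time $N$ this leaves nothing pending.

At most $n$ requests wait in round $r$, unless $z=x^r$, in which case at most $n+k$ do. The expected waiting cost of the round is at most $n+k2^{-n}\le n+1\le2(n+1)C_r/k$.

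By the triangle inequality, the distance cost is at most the length of the walk from $0$ through all the targets. Its first and last moves cost at most $4k^n$ together. If $x^r=x^{r+1}$, the target does not move. If their highest differing digit is $i$, the two targets agree in all digits $\ge i$. Their distance is then at most $2k^{i-1}\le4C_r/k$, by Claim 1. This proves Claim 2.

By Claim 1, $\mathcal{ALG}\ge\sum_rC_r\ge k^{n+1}/2$. Claim 2 now gives $\mathcal{OPT}\le(2n+14)\,\mathcal{ALG}/k$. ∎
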